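\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lqr}{\mathrm{lq}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf System Level State Feedback for Semigroup Systems, with an
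Exact Solution of Localized Diffusion Control on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Ht$ state feedback problem is studied for a $C_0$-semigroup on a Hilbert
space. The input-to-state transfer function is assumed strictly proper, which
allows every admissible boundary control operator. The disturbance weight is
Hilbert--Schmidt, or commutes with the semigroup and gives finite variance.
The problem is shown to have the same value as a convex program over
closed-loop maps, and this value is approached by internally stable
implementations whose two blocks are scalar multiples of those maps. This
extends a theorem of McCurdy, Gusty and Jensen for the fully actuated diffusion
equation on the circle. For that equation, the program with a prescribed
locality radius and settling time is then solved in closed form, and the cost
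of locality is found with its exact asymptotic constants. No proper stabilizing
controller attains the localized optimum: if the gain from measurement noise to
control is at most $M$, the least excess cost has order exactly $1/M$ as
$M\to\infty$.
\end{abstract}

\section{Introduction}

A controller for a dense array of sensors and actuators can usually exchange
data only over short distances. Such restrictions make controller design
non-convex, apart from particular information patterns
\cite{rotkowitz,funnel}. System Level Synthesis (SLS) \cite{wang,anderson}
places the restrictions on the closed-loop maps instead. These maps range over
an affine set, and the controller is assembled from them, so it shares their
locality.

Continuous-time versions of SLS are available for finite-dimensional plants
\cite{du} and for lattices of finite-dimensional subsystems \cite{jensen}.
Conger, Leeman and Hoffmann \cite{conger} allow Hilbert space states, in
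discrete time and over a finite horizon. The closest work to ours is that of
McCurdy, Gusty and Jensen \cite{mgj}, who treat a PDE in continuous time over
an infinite horizon. Their main theorem rewrites the $\Ht$ problem in terms of
closed-loop maps for one plant, the fully actuated diffusion equation on the
circle, with spatially invariant controllers. They name two directions for
further work: general distributed parameter systems, including boundary
conditions, and the solution of problems with locality constraints.

On discrete spatial domains, localized $\Ht$ problems reduce to
finite-dimensional ones \cite{jensen,yu}, and Zhou and Matias \cite{zhou}
recently proved exponential upper bounds on the loss due to localization in
discrete-time networks. On a continuum, the unconstrained optimal gain is known
to decay in space \cite{bpd}. We know of no earlier exact solution or matching
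lower bound for a localized problem on a continuum.

This paper addresses both directions.
\begin{itemize}
\item For any $C_0$-semigroup with a strictly proper input-to-state transfer
function, the stable solutions of the affine SLS constraint parameterize all
proper stabilizing controllers. We determine which solutions are themselves
closed-loop maps. Under a condition on the disturbance weight, the closed-loop
program and the $\Ht$ problem have equal values (Theorem~\ref{thm:main}).
\item The implementation uses the designed maps and one scalar gain. It needs
no auxiliary filter, spatial invariance or full actuation
(Lemma~\ref{lem:imp}). For coercive costs it recovers the LQR value whenever
the plant is stabilizable (Proposition~\ref{prop:lqr}).
\item For the plant of \cite{mgj}, we solve the problem in which responses must
vanish beyond a distance $r$ and after a time $\tau$. The solution is a series
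in the modes of a clamped beam (Theorem~\ref{thm:local}), and the loss relative
to LQR has explicit asymptotics (Corollary~\ref{cor:rate}).
\item For the same constrained problem, the least excess cost of a stabilizing
controller with noise gain at most $M$ has order $1/M$ for large $M$
(Theorem~\ref{thm:noise}). The optimum is therefore approached but never
attained.
\end{itemize}

\section{Notation \& Preliminaries}

Hilbert spaces are complex and separable, and inner products are antilinear in
the first argument. We write $\cL(\cX,\cU)$ for the bounded operators,
$\dagger$ for the adjoint and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.
The circle $\TT$ is $[-\pi,\pi]$ with its ends identified. The letter $c$
stands for positive constants that may change from line to line.

A \emph{transfer function} is a holomorphic operator-valued function on a right
half-plane. Two that agree on some right half-plane are identified. A transfer
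function $F$ is \emph{proper} if $\sup_{\re s>\sigma}\|F(s)\|$ is finite for
some $\sigma$, and \emph{strictly proper} if this supremum tends to zero as
$\sigma\to\infty$. It belongs to $\Hi$ if it extends to a bounded holomorphic
function on $\re s>0$. The space $H^2(\cZ)$ consists of the Laplace transforms
of functions in $L^2(0,\infty;\cZ)$, with the $L^2$ norm. For an orthonormal
basis $(e_k)$ of the input space,
\[
 \|F\|_{\Ht}^2=\sum\nolimits_k\|F(\cdot)e_k\|_{H^2}^2\in[0,\infty].
\]

Throughout, $A$ generates a $C_0$-semigroup $T(t)$ on $\cX$ with growth bound
$\omega_0$. We put
\[
 R(s)=(sI-A)^{-1},\qquad R_\lambda(s)=R(s+\lambda).
\]
If $\lambda>\omega_0$, then $R_\lambda\in\Hi$ and
$R_\lambda(\cdot)f\in H^2(\cX)$ for all $f\in\cX$. Let $\cX_{-1}$ be the
completion of $\cX$ in the norm $\|R(\lambda)\,\cdot\,\|$. Then $A$ extends to
an element of $\cL(\cX,\cX_{-1})$, and $R(s)$ extends to an isomorphism from
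$\cX_{-1}$ onto $\cX$ \cite[Sec.~2.10]{tw}. The extensions keep the same
symbols.

\section{Problem Set Up}

The plant is
\begin{equation}\label{eq:plant}
 \dot\psi=A\psi+B(u+d)+w,\qquad z=C\psi+Du,
\end{equation}
with $B\in\cL(\cU,\cX_{-1})$, $C\in\cL(\cX,\cZ)$ and $D\in\cL(\cU,\cZ)$. Here
$w$ and $d$ are disturbances.

\begin{assumption}\label{as:B}
The transfer function $P(s)=R(s)B$, with values in $\cL(\cU,\cX)$, is strictly
proper.
\end{assumption}

Every admissible $B$, and in particular every bounded $B$, satisfies this
assumption, because then $\|P(s)\|=O((\re s)^{-1/2})$ \cite[Sec.~4.4]{tw}. It
also holds if $T$ is analytic and $(\lambda I-A)^{-\vartheta}B$ is bounded for
some $\vartheta<1$. The latter case includes Dirichlet boundary control of the
heat equation on a smooth bounded domain \cite{lt}.

\subsection{Optimal Control Formulation}

A controller is a proper transfer function $K$ with values in $\cL(\cX,\cU)$.
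It acts on the state corrupted by noise $n$. Using the same letters for signals
and their Laplace transforms, the loop is
\begin{equation}\label{eq:loop}
 (sI-A)\psi=B(u+d)+w,\qquad u=K(\psi+n).
\end{equation}
Since $PK$ is strictly proper, $I-PK$ has a proper inverse. Hence
\eqref{eq:loop} has a unique solution for large $\re s$.

\begin{definition}
A controller is \emph{internally stabilizing} if the map
$(w,d,n)\mapsto(\psi,u)$ is in $\Hi$. The set of these controllers is $\cK$.
The \emph{noise gain} $\nu(K)$ is the $\Hi$ norm of $n\mapsto u$.
\end{definition}

The closed-loop map $w\mapsto(\psi,u)$ is
\begin{equation}\label{eq:PhiK}
 \Phi_K=\col{\Phi_K^\psi}{\Phi_K^u}=\col{I}{K}(I-PK)^{-1}R .
\end{equation}
Given a disturbance weight $E\in\cL(\cX)$, the cost of a pair $\Phi$ is
\[
 J(\Phi)=\big\|(C\Phi^\psi+D\Phi^u)E\big\|_{\Ht}^2 .
\]
The $\Ht$ problem is to minimize $J(\Phi_K)$ over $K\in\cK$.

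\begin{assumption}\label{as:E}
Either $E$ is Hilbert--Schmidt, or $E$ commutes with every $T(t)$ and
$\int_0^1\|T(t)E\|_{\HS}^2\,dt<\infty$.
\end{assumption}

\subsection{Diffusion Dynamics}

The plant of \cite{mgj} has $\cX=\cU=L^2(\TT)$ and
\begin{equation}\label{eq:diff}
 A=\alpha\partial_\theta^2,\qquad B=E=I,\qquad z=\col{\gamma\psi}{u},
\end{equation}
where $\alpha,\gamma>0$. Both assumptions hold. The optimal controller is
static, with Fourier symbol $-\hat\Pi_\kappa$, where \cite{bpd,mgj}
\[
 \hat S_\kappa=\sqrt{\gamma^2+\alpha^2\kappa^4},\qquad
 \hat\Pi_\kappa=\hat S_\kappa-\alpha\kappa^2 .
\]
Its cost is $J_{\lqr}=\sum_{\kappa\in\mathbb Z}\hat\Pi_\kappa$. The cost per
unit length, used in \cite{mgj}, is $J/2\pi$.

\section{Closed-Loop Formulation for General Plants}

Let $\cA$ be the affine set of pairs $\Phi=(\Phi^\psi,\Phi^u)\in\Hi$, viewed as
columns, such that
\begin{equation}\label{eq:affine}
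 (sI-A)\Phi^\psi(s)-B\Phi^u(s)=I,\qquad \re s>0,
\end{equation}
in $\cL(\cX,\cX_{-1})$. Let $\cA_2$ be the affine subset on which
$\Phi(\cdot)f\in H^2$ for every $f\in\cX$. For the plant \eqref{eq:diff},
$\cA_2$ contains every element of $\cA$ of finite cost.

Because $A$ is unbounded, closed-loop maps obey one more condition: for some
$c$,
\begin{equation}\label{eq:bound}
 \|\Phi(s)(sI-A)f\|\le c\|f\|,\quad f\in\cD(A),\ \re s>0 .
\end{equation}

\begin{lemma}\label{lem:nec}
Let Assumption~\ref{as:B} hold and $K\in\cK$. Then $\Phi_K$ belongs to $\cA_2$,
satisfies \eqref{eq:bound}, and determines $K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

Our main result shows that \eqref{eq:bound} is the only further condition, and
that it can be omitted without changing the optimal value.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:B} hold. For $\lambda>\max\{\omega_0,0\}$ and
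$\Phi\in\cA$, put
\begin{equation}\label{eq:Klam}
 K_\lambda(\Phi)=\lambda\Phi^u(I+\lambda\Phi^\psi)^{-1}.
\end{equation}
\begin{itemize}
\item[(a)] For each such $\lambda$, the map $K_\lambda$ is a bijection from
$\cA$ onto $\cK$.
\item[(b)] A pair $\Phi\in\cA$ equals $\Phi_K$ for some $K\in\cK$ if and only
if it satisfies \eqref{eq:bound}.
\item[(c)] If Assumption~\ref{as:E} also holds, then
\begin{equation}\label{eq:equal}
 \inf_{K\in\cK}J(\Phi_K)=\inf_{\Phi\in\cA_2}J(\Phi).
\end{equation}
Moreover, $J(\Phi_{K_\lambda(\Phi)})\to J(\Phi)$ as $\lambda\to\infty$ for
every $\Phi\in\cA_2$ of finite cost.
\end{itemize}
\end{theorem}

The proof occupies the next section.

\section{Internally Stable Implementation}

We implement \eqref{eq:Klam} as
\begin{equation}\label{eq:imp}
 v=\psi+n-\lambda\Phi^\psi v,\qquad u=\lambda\Phi^u v .
\end{equation}
The two blocks are multiples of $\Phi^\psi$ and $\Phi^u$. Any support, delay or
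sparsity pattern imposed on $\Phi$ is therefore also a pattern of the
implementation, whatever $A$ and $B$ may be.

\begin{lemma}\label{lem:imp}
Let Assumption~\ref{as:B} hold, $\Phi\in\cA$ and $\lambda>\max\{\omega_0,0\}$.
Then $K_\lambda(\Phi)$ is proper, and in closed loop
\begin{equation}\label{eq:v}
 v=R_\lambda w+R_\lambda Bd+(I-\lambda R_\lambda)n .
\end{equation}
The map $(w,d,n)\mapsto(\psi,u,v)$ is in $\Hi$, and
\begin{equation}\label{eq:achieved}
 \Phi_{K_\lambda(\Phi)}=\Big(\col{I}{0}+\lambda\Phi\Big)R_\lambda .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:affine}, $\Phi^\psi=R+P\Phi^u$ is strictly proper, so
$I+\lambda\Phi^\psi$ has a proper inverse. Apply $sI-A$ to
$\psi+n=(I+\lambda\Phi^\psi)v$. By \eqref{eq:loop} and \eqref{eq:affine},
\[
 B(u+d)+w+(sI-A)n=(sI-A)v+\lambda v+Bu,
\]
which is \eqref{eq:v}. The resolvent identity gives
\[
 R_\lambda(s)B=(I+\mu R_\lambda(s))P(s+\lambda+\mu).
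\]
Taking $\mu$ large shows that $R_\lambda B\in\Hi$. The remaining claims follow
from $\psi=(I+\lambda\Phi^\psi)v-n$ and $u=\lambda\Phi^uv$.
\end{proof}

The closed loop \eqref{eq:achieved} is in general different from $\Phi$. Under
\eqref{eq:bound}, a change of parameter removes the difference.

\begin{lemma}\label{lem:exact}
In the setting of Lemma~\ref{lem:imp}, let $\Phi$ satisfy \eqref{eq:bound}, and
let $Y(s)$ be the bounded extension of $\Phi(s)(sI-A)$ to $\cX$. Then
\[
 \Theta=\Phi+\frac1\lambda\Big(Y-\col{I}{0}\Big)
\]
belongs to $\cA$, and $\Phi_{K_\lambda(\Theta)}=\Phi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

Without \eqref{eq:bound}, the difference still disappears from the cost as
$\lambda$ grows.

\begin{lemma}\label{lem:conv}
Let Assumptions~\ref{as:B} and~\ref{as:E} hold, and let $\Phi\in\cA_2$ have
finite cost. Then $J(\Phi_{K_\lambda(\Phi)})\to J(\Phi)$ as
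$\lambda\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\smallskip\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Part (b) follows from Lemmas~\ref{lem:nec}--\ref{lem:exact}. By
Lemma~\ref{lem:imp}, $K_\lambda$ maps $\cA$ into $\cK$. It is injective by
\eqref{eq:achieved}, because $R_\lambda(s)$ has dense range. Given $K\in\cK$,
Lemma~\ref{lem:exact} applied to $\Phi_K$ gives $\Theta\in\cA$ with
$\Phi_{K_\lambda(\Theta)}=\Phi_K$. Then $K=K_\lambda(\Theta)$ by
Lemma~\ref{lem:nec}, which proves (a). Finally, Lemma~\ref{lem:nec} gives
``$\ge$'' in \eqref{eq:equal}, and Lemma~\ref{lem:conv} gives the rest of (c).
\hfill$\blacksquare$

\begin{remark}
The algebra behind (a) is that of coprime factorization \cite{desoer}. Indeed,
\eqref{eq:affine} is equivalent to the Bezout identity
\[
 (I-\lambda R_\lambda)(I+\lambda\Phi^\psi)-(R_\lambda B)(\lambda\Phi^u)=I .
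\]
Finite-dimensional links of this kind appear in \cite{zheng,jensen}, and Li and
Ho \cite{liho} also distinguish the blocks of an implementation from its closed
loop. The limit $\lambda\to\infty$ is a Yosida-type regularization, in the
spirit of loop transfer recovery \cite{ltr}.
\end{remark}

\begin{remark}\label{rem:source}
Condition \eqref{eq:bound} is automatic for strictly proper rational pairs in
finite dimensions, but not for \eqref{eq:diff}. The symbols
\[
 \hat\Phi^\psi_\kappa=\frac{s}{(s+1)(s+\alpha\kappa^2)},\qquad
 \hat\Phi^u_\kappa=\frac{-1}{s+1}
\]
define a strictly proper element of $\cA$ for which
$(s+\alpha\kappa^2)\hat\Phi^u_\kappa$ is unbounded in $\kappa$. This expression
is the noise-to-control map of the implementation in \cite[Lemma~3]{mgj}, for
every choice of its auxiliary filter. As a statement about operators on
$L^2(\TT)$, that lemma therefore needs \eqref{eq:bound} as a hypothesis. The
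unconstrained optimum in \cite{mgj} satisfies \eqref{eq:bound}.
Theorem~\ref{thm:noise} shows that the localized optimum does not.
\end{remark}

\section{Recovery of the LQR Value}

A \emph{trajectory from} $f\in\cX_{-1}$ is a pair
$(\psi,u)\in L^2(0,\infty;\cX\times\cU)$ with
\[
 \psi(t)=f+\int_0^t(A\psi+Bu)\,dt'\quad\text{in }\cX_{-1}.
\]
Equivalently, the Laplace transforms satisfy $(sI-A)\psi-Bu=f$. The cost of a
trajectory is $\int_0^\infty\|C\psi+Du\|^2dt$.

\begin{proposition}\label{prop:lqr}
Let Assumptions~\ref{as:B} and~\ref{as:E} hold, and suppose that
$\|Cf+Dg\|^2\ge c(\|f\|^2+\|g\|^2)$ on $\cX\times\cU$. Then $\cK\neq\emptyset$
if and only if there is a trajectory from every $f\in\cX$. In that case the
least cost from $f$ is $\langle f,\Pi f\rangle$ with $\Pi\in\cL(\cX)$, and the
optimal trajectories define a pair $\Phi^{\lqr}\in\cA_2$. Both sides of
\eqref{eq:equal} equal
\[
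 J(\Phi^{\lqr})=\operatorname{Tr}(E^\dagger\Pi E).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lqr}.
\end{proof}

The existence of trajectories is the optimizability condition of \cite{wr}.
With boundary control, the static LQR gain may be unbounded \cite{lt}, but the
proper controllers $K_\lambda(\Phi^{\lqr})$ still approach its cost. For
\eqref{eq:diff}, $\Phi^{\lqr}$ has symbol
$(1,-\hat\Pi_\kappa)/(s+\hat S_\kappa)$ and satisfies \eqref{eq:bound}. Both
infima in \eqref{eq:equal} are then attained, which recovers
\cite[Theorem~1]{mgj}.

\section{Incorporation of Spatio-Temporal Support Constraints}

Consider the diffusion plant \eqref{eq:diff}, and fix $0<r<\pi$ and
$0<\tau\le\infty$. The impulse response of a pair $\Phi$ of finite cost has a
square integrable kernel $\phi(t,\theta,\xi)$. Let $\cS_{r,\tau}$ be the set of
pairs of finite cost whose kernel vanishes a.e.\ where $t>\tau$ or
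$\operatorname{dist}(\theta,\xi)>r$. We solve
\begin{equation}\label{eq:local}
 J_{r,\tau}=\inf\{J(\Phi):\ \Phi\in\cA\cap\cS_{r,\tau}\}.
\end{equation}
Spatial invariance is not imposed.

\subsection{Analytical Solution}

The support constraint couples all spatial frequencies, so the frequency-wise
method of \cite{mgj} no longer applies. A sine transform \emph{in time} does
decouple the problem. We state this step for a single disturbance and a
self-adjoint generator, which allows variable coefficients and several space
dimensions.

Let $A$ be self-adjoint and bounded above, with compact resolvent. Let $B=I$
and $z=(\gamma\psi,u)$. Put $S=(\gamma^2I+A^2)^{1/2}$ and $\Pi=S+A$. For a
closed subspace $V\subset\cX$, let $W=V\cap\cD(A)$. With the graph norm, $W$ is
a Hilbert space compactly embedded in $\cX$. It therefore has a complete system
$(\varphi_i)$, orthonormal in $\cX$, with numbers $\sigma_i\ge\gamma$ such that
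\[
 \langle S\varphi_i,Sg\rangle=\sigma_i^2\langle\varphi_i,g\rangle,
 \qquad g\in W .
\]
Regard $\cX_{-1}$ as the dual of $\cD(A)$. For $f\in\cX_{-1}$ and $\omega>0$,
put $f_i=\langle\varphi_i,f\rangle$ and
\begin{gather}
 g_\omega=(\omega^2I+S^2)^{-1}f,\qquad
 g^V_\omega=\sum_i\frac{f_i\,\varphi_i}{\omega^2+\sigma_i^2},\notag\\
 \Delta=\frac2\pi\int_0^\infty\omega^2
 \langle f,g_\omega-g^V_\omega\rangle\,d\omega .\label{eq:Delta}
\end{gather}
Finally, let $q_i(t)=e^{-\sigma_it}$ if $\tau=\infty$, and otherwise
\begin{equation}\label{eq:q}
 q_i(t)=\frac{\sinh\sigma_i(\tau-t)}{\sinh\sigma_i\tau}\,
 \mathbf 1_{[0,\tau]}(t).
\end{equation}

\begin{proposition}\label{prop:sine}
In this setting, suppose that $S^{-1/2}f\in\cX$. There is a trajectory from $f$
with $\psi(t)\in V$ a.e.\ and $\psi(t)=0$ for $t>\tau$ if and only if
$\Delta<\infty$. The cheapest one is then unique. Its state is
$\sum_if_iq_i(t)\varphi_i$, and its cost is
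\[
 \langle f,\Pi f\rangle+\Delta+
 \sum_i\frac{2\sigma_i|f_i|^2}{e^{2\sigma_i\tau}-1},
\]
where the sum is zero if $\tau=\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sine}.
\end{proof}

For \eqref{eq:local}, $f$ is the Dirac mass $\delta$ and $W=H_0^2(-r,r)$. The
modes that contribute are the even modes of a beam clamped at $\pm r$. Let
$\mu_i\in((i-\frac12)\pi,i\pi)$, $i\ge1$, be the positive roots of
$\tan\mu+\tanh\mu=0$. From now on,
\begin{equation}\label{eq:modes}
\begin{aligned}
 \sigma_i&=\sqrt{\gamma^2+\alpha^2\mu_i^4/r^4},\\
 \varphi_i(\theta)&=\frac1{\sqrt{2r}}
 \Big(\frac{\cos(\mu_i\theta/r)}{\cos\mu_i}
 -\frac{\cosh(\mu_i\theta/r)}{\cosh\mu_i}\Big)
\end{aligned}
\end{equation}
for $|\theta|\le r$, and $\varphi_i=0$ elsewhere. Put
$\beta=\sqrt{\gamma/(2\alpha)}$ and
\begin{align*}
 h_1(y)&=\frac{2+\sin y-\cos y-e^{-y}}{\sinh y+\sin y},\\
 h_2(y)&=\frac{\sin y+\cos y-e^{-y}}{\cosh y-\cos y}.
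\end{align*}

\begin{theorem}\label{thm:local}
For the plant \eqref{eq:diff}, $0<r<\pi$ and $0<\tau\le\infty$, problem
\eqref{eq:local} has a unique minimizer $\Phi^\star$. It is spatially
invariant, with convolution kernels
\begin{equation}\label{eq:opt}
\begin{aligned}
 \psi^\star(t,\theta)&=\sum\nolimits_{i\ge1}
 \varphi_i(0)\,q_i(t)\,\varphi_i(\theta),\\
 u^\star&=(\partial_t-\alpha\partial_\theta^2)\psi^\star,\qquad t>0 .
\end{aligned}
\end{equation}
The optimal value is
\begin{align}
 J_{r,\tau}={}&J_{\lqr}
 +4\pi\sum_{i\ge1}\frac{\sigma_i\varphi_i(0)^2}{e^{2\sigma_i\tau}-1}
 \label{eq:value}\\
 &+4\gamma\beta\!\int_1^\infty\!\!\sqrt{m^4-1}\,
 \big[h_1(2r\beta m)+h_2(2\pi\beta m)\big]dm .\notag
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\rho=2\beta r$. For $\rho\ge1$,
\begin{multline*}
 J_{r,\infty}-J_{\lqr}=8\sqrt\pi\,\gamma\beta\,\rho^{-3/2}e^{-\rho}\\
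 \times\Big[2+2^{-1/4}\sin\big(\rho+\tfrac\pi8\big)
 +O\big(\rho^{-1}+e^{-2\beta(\pi-r)}\big)\Big],
\end{multline*}
with an absolute implied constant. For fixed $\alpha$ and $\gamma$,
\[
 \lim_{r\to0}r^3J_{r,\infty}
 =\alpha\int_0^\infty y^2h_1(y)\,dy\in(0,\infty).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Thus locality is inexpensive once $r$ is several times
$\sqrt{\alpha/\gamma}$, and its cost grows like $r^{-3}$ for small radii.

\subsection{Sensitivity to Measurement Noise}

By Theorem~\ref{thm:main}, the controllers $K_\lambda(\Phi^\star)$ are
internally stabilizing for all $\lambda>0$, and their costs tend to
$J_{r,\tau}$. Their blocks have range $r$ and memory $\tau$. Their closed loops
\eqref{eq:achieved}, however, contain the factor $R_\lambda$ and need not lie
in $\cS_{r,\tau}$. The last result gives the price of keeping the closed loop
exactly localized.

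\begin{theorem}\label{thm:noise}
For the plant \eqref{eq:diff}, $0<r<\pi$ and $0<\tau\le\infty$, let
\[
 J^M_{r,\tau}=\inf\{J(\Phi_K): K\in\cK,\ \Phi_K\in\cS_{r,\tau},\
 \nu(K)\le M\}.
\]
There are $c_-,c_+,M_0>0$, depending only on $\alpha,\gamma,r,\tau$, such that
\[
 \frac{c_-}{M}\le J^M_{r,\tau}-J_{r,\tau}\le\frac{c_+}{M},
 \qquad M\ge M_0 .
\]
In particular, $J_{r,\tau}$ is the infimum of the cost over all $K\in\cK$ with
$\Phi_K\in\cS_{r,\tau}$, and this infimum is not attained.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

The obstruction is a jump of $u^\star$ at $\theta=\pm r$. Smoothing the jump
over a width $\varepsilon$ costs $O(\varepsilon)$ and gives a noise gain
$O(1/\varepsilon)$. The lower bound shows that no other design improves this
order.

\section{Conclusion}

Under Assumptions~\ref{as:B} and~\ref{as:E}, the closed-loop formulation of
$\Ht$ state feedback gives the correct optimal value for any semigroup
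generator, including plants with boundary control. The implementation
\eqref{eq:imp} carries the structure of the designed maps into the controller.
For diffusion on the circle, the support-constrained problem has an explicit
solution and a sharp tradeoff between cost and noise gain. The explicit
solution uses self-adjointness and full actuation. Output feedback and the soft
tail constraints proposed in \cite{mgj} are not solved here.

\begin{appendix}

\subsection{Proofs of Lemmas~\ref{lem:nec} and~\ref{lem:exact}}
\label{app:nec}

\emph{Lemma~\ref{lem:nec}.}
Let $Y\in\Hi$ be the closed-loop map $n\mapsto(\psi+n,u)$. For large $\re s$,
\eqref{eq:PhiK} reads $\Phi_K=YR$, and \eqref{eq:loop} gives
\eqref{eq:affine}. By analytic continuation, \eqref{eq:affine} and
\begin{equation}\label{eq:Y}
 \Phi_K(s)(sI-A)f=Y(s)f,\qquad f\in\cD(A),
\end{equation}
hold for all $\re s>0$. This proves \eqref{eq:bound}. Taking
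$f=R_\lambda(s)g$ with $\lambda>\omega_0$ gives
\begin{equation}\label{eq:factor}
 \Phi_K=(Y+\lambda\Phi_K)R_\lambda .
\end{equation}
The first factor is in $\Hi$ and $R_\lambda(\cdot)g\in H^2$, so
$\Phi_K\in\cA_2$. Finally, $K\Phi_K^\psi=\Phi_K^u$, and $\Phi^\psi_K(s)$ has
dense range for large $\re s$ by \eqref{eq:PhiK}. Hence $\Phi_K$ determines
$K$. \hfill$\blacksquare$

\smallskip
\emph{Lemma~\ref{lem:exact}.}
The function $Y$ is uniformly bounded, and $Y(\cdot)f$ is holomorphic for $f$
in a dense set. Thus $Y\in\Hi$. Apply \eqref{eq:affine} to $(sI-A)f$ with
$f\in\cD(A)$, and extend by density. This gives
\[
 (sI-A)(Y^\psi-I)-BY^u=0 ,
\]
so $\Theta\in\cA$. By \eqref{eq:achieved}, the closed loop of
$K_\lambda(\Theta)$ is $(Y+\lambda\Phi)R_\lambda$. As in \eqref{eq:factor},
this equals $\Phi$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

Put $F=C\Phi^\psi+D\Phi^u$. By \eqref{eq:achieved}, the weighted closed-loop
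output is $CR_\lambda E+\lambda FR_\lambda E$. We show that it tends to $FE$ in
$\Ht$.

In both cases of Assumption~\ref{as:E}, $\|T(t)E\|_{\HS}$ is square integrable
on $[0,1]$. By the semigroup law it grows at most exponentially for $t\ge1$.
Dominated convergence gives
\[
 \|R_\lambda E\|_{\Ht}^2
 =\int_0^\infty e^{-2\lambda t}\|T(t)E\|_{\HS}^2\,dt\to0 .
\]

Next, $\|\cdot\|_{\Ht}$ is the Hilbert--Schmidt norm of operators from $\cX$ to
$H^2(\cZ)$. We claim that $t\mapsto FT(t)E$ is continuous in this norm and
bounded by $c\|T(t)\|$.

Suppose first that $E$ is Hilbert--Schmidt. Then $t\mapsto T(t)E$ is continuous
in Hilbert--Schmidt norm. Also $F:\cX\to H^2(\cZ)$ is bounded, by
$\Phi\in\cA_2$ and the closed graph theorem. The claim follows. In the
commuting case, $FT(t)E=(FE)T(t)$, and $FE$ is Hilbert--Schmidt because
$J(\Phi)<\infty$. The claim follows on taking adjoints, since $T(t)^\dagger$ is
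strongly continuous.

Multiplication by $e^{-st}$ is a strongly continuous semigroup of isometries of
$H^2(\cZ)$. So $F_t(s)=e^{-st}F(s)T(t)E$ is also continuous in $t$ and
exponentially bounded in $\Ht$. Therefore
\[
 \lambda FR_\lambda E=\int_0^\infty\lambda e^{-\lambda t}F_t\,dt
 \longrightarrow F_0=FE
\]
in $\Ht$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lqr}}\label{app:lqr}

If $K\in\cK$, then $\Phi_K(\cdot)f$ is the transform of a trajectory from $f$,
by Lemma~\ref{lem:nec}. For the converse we adapt the classical argument that
optimal trajectories decay exponentially; compare \cite{lt,wr}.

The cost of a trajectory is the square of a Hilbert norm equivalent to the
$L^2$ norm. The triples $(f,\psi,u)$ in which $(\psi,u)$ is a trajectory from
$f$ form a closed subspace of $\cX\times L^2$. Hence each $f\in\cX$ has a
unique cheapest trajectory, namely the one orthogonal to all trajectories from
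$0$. The map from $f$ to this trajectory is linear and closed, hence bounded.
This defines $\Pi$.

Let $\mathcal V(t)$ be the cost of the optimal trajectory on $[t,\infty)$. For
a.e.\ $t$ we have $\psi(t)\in\cX$. The tail is then optimal from $\psi(t)$,
since otherwise concatenation would lower the total cost. Thus, a.e.,
\[
 \mathcal V(t)\le\|\Pi\|\,\|\psi(t)\|^2\le-c\,\mathcal V'(t).
\]
So $\mathcal V(t)\le e^{-t/c}\|\Pi\|\|f\|^2$. The Cauchy--Schwarz inequality on
unit intervals gives $\|(\psi,u)\|_{L^1}\le c\|f\|$. The Laplace transforms
therefore define a pair $\Phi^{\lqr}\in\cA_2$, and $\cK\ne\emptyset$ by
Lemma~\ref{lem:imp}.

For any $\Phi\in\cA_2$, the function $\Phi(\cdot)Ee_k$ is the transform of a
trajectory from $Ee_k$. Hence
\[
 J(\Phi)\ge\sum\nolimits_k\langle Ee_k,\Pi Ee_k\rangle=J(\Phi^{\lqr}).
\]
Now apply \eqref{eq:equal}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:sine}}\label{app:sine}

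\emph{Step 1: excess cost.}
Work in an eigenbasis of $A$. Denote coefficients by hats, and the eigenvalues
of $A,S,\Pi$ by $a_k,\hat S_k,\hat\Pi_k$. Then
$\hat\Pi_k(\hat S_k-a_k)=\gamma^2$. Since $A$ is bounded above,
$\hat\Pi_k\le c/\hat S_k$. The pair
\[
 \psi^{\lqr}(t)=e^{-tS}f,\qquad u^{\lqr}=-\Pi\psi^{\lqr}
\]
is in $L^2$ because $S^{-1/2}f\in\cX$, and it is a trajectory from $f$. Its
cost is $\langle f,\Pi f\rangle$, because
$\gamma^2+\hat\Pi_k^2=2\hat S_k\hat\Pi_k$.

Any other trajectory from $f$ differs from this one by a trajectory $(x,v)$
from $0$. Then $\hat x_k\in H_0^1(0,\infty)$ and
$\hat v_k=\hat x_k'-a_k\hat x_k$. The cross term in $|\hat v_k|^2$ integrates
to zero, so the cost of $(x,v)$ is
\[
 \|x\|_{\cE}^2:=\int_0^\infty\big(\|\dot x\|^2+\|Sx\|^2\big)dt .
\]
Trajectories from $0$ thus correspond exactly to the elements of
\[
 \cE=H_0^1(0,\infty;\cX)\cap L^2(0,\infty;\cD(A)).
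\]
Integration by parts gives
\begin{multline*}
 \int_0^\infty e^{-\hat S_kt}(\gamma^2\hat x_k-\hat\Pi_k\hat v_k)\,dt\\
 =\big(\gamma^2-\hat\Pi_k(\hat S_k-a_k)\big)
 \int_0^\infty e^{-\hat S_kt}\hat x_k\,dt=0 .
\end{multline*}
So the trajectory with state $\psi^{\lqr}+x$ costs
$\langle f,\Pi f\rangle+\|x\|_{\cE}^2$.

\emph{Step 2: the spatial constraint.}
Use the unitary sine transform
\[
 \tilde x(\omega)=\sqrt{2/\pi}\int_0^\infty\sin(\omega t)\,x(t)\,dt,
\]
and give $\cD(A)$ the norms $\|g\|_\omega^2=\omega^2\|g\|^2+\|Sg\|^2$.
Plancherel's theorem for the odd extension of $x$ gives
\[
 \|x\|_{\cE}^2=\int_0^\infty\|\tilde x(\omega)\|_\omega^2\,d\omega .
\]
Conversely, every measurable $\cD(A)$-valued function for which this integral
is finite is the transform of an element of $\cE$.

The transform of $\psi^{\lqr}$ is $\sqrt{2/\pi}\,\omega g_\omega$, which lies
in $\cD(A)$. A function takes values in $V$ a.e.\ if and only if its transform
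does. The spatial constraint is therefore
\[
 \sqrt{2/\pi}\,\omega g_\omega+\tilde x(\omega)\in W
 \quad\text{for a.e. }\omega ,
\]
and we may minimize for each $\omega$ separately.

We have $\langle g,g_\omega\rangle_\omega=\langle g,f\rangle$ for
$g\in\cD(A)$. The $\varphi_i$ are orthogonal for
$\langle\cdot,\cdot\rangle_\omega$, with squared norms $\omega^2+\sigma_i^2$.
Hence $g_\omega^V$ is the orthogonal projection of $g_\omega$ onto $W$, and
\[
 \|g_\omega-g_\omega^V\|_\omega^2=\langle f,g_\omega-g_\omega^V\rangle .
\]
The unique pointwise minimizer is
$\tilde x=\sqrt{2/\pi}\,\omega(g^V_\omega-g_\omega)$. So the spatial constraint
can be met if and only if $\Delta<\infty$, and the least excess cost is
$\Delta$. Inverting the transform gives the optimal state
\[
 \psi^V(t)=\sum\nolimits_if_ie^{-\sigma_it}\varphi_i .
\]
Since $\psi^V\in L^2$, we have $\sum_i|f_i|^2/\sigma_i<\infty$.

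\emph{Step 3: the temporal constraint.}
Let $\tau<\infty$. Each state satisfying the spatial constraint is
$\psi^V+x$, where $x=\sum_ix_i(t)\varphi_i\in\cE$. As $\psi^V$ gives the
element of least norm in an affine set, the further cost is
\[
 \|x\|_{\cE}^2=\sum_i\int_0^\infty
 \big(|x_i'|^2+\sigma_i^2|x_i|^2\big)dt .
\]
The constraints are $x_i(0)=0$ and $x_i(t)=-f_ie^{-\sigma_it}$ for $t\ge\tau$.
On $[0,\tau]$ the unique minimizer solves $x_i''=\sigma_i^2x_i$, so
\begin{equation}\label{eq:corr}
 x_i(t)=-f_ie^{-\sigma_i\tau}\frac{\sinh\sigma_it}{\sinh\sigma_i\tau}.
\end{equation}
Its total cost is
\[
 \sigma_i|f_i|^2e^{-2\sigma_i\tau}(\coth\sigma_i\tau+1)
 =\frac{2\sigma_i|f_i|^2}{e^{2\sigma_i\tau}-1}.
\]
This is at most $c|f_i|^2/\sigma_i$, so $x\in\cE$. Finally,
$f_ie^{-\sigma_it}+x_i(t)=f_iq_i(t)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

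\emph{Step 1: reduction to one impulse.}
Let $\Phi\in\cA\cap\cS_{r,\tau}$ have kernel $\phi$, and put
\begin{equation}\label{eq:avg}
 (\psi,u)(t,\theta)=\frac1{2\pi}\int_\TT\phi(t,\theta+\xi,\xi)\,d\xi .
\end{equation}
This pair is supported in $t\le\tau$, $|\theta|\le r$. Averaging is the
orthogonal projection onto convolution kernels. It keeps the diagonal entries
of $\Phi$ in the Fourier basis, which are
\[
 \hat\Phi_\kappa(s)=\int_0^\infty\!\!\int_\TT
 e^{-st-j\kappa\theta}(\psi,u)\,d\theta\,dt .
\]
By \eqref{eq:affine},
$(s+\alpha\kappa^2)\hat\Phi^\psi_\kappa-\hat\Phi^u_\kappa=1$. So $(\psi,u)$ is
a trajectory from $\delta$, and
\begin{equation}\label{eq:avgcost}
 J(\Phi)\ge2\pi\big(\gamma^2\|\psi\|_{L^2}^2+\|u\|_{L^2}^2\big),
\end{equation}
with equality exactly when $\Phi$ is spatially invariant. Conversely, a
trajectory from $\delta$ that lies in $L^1((0,\infty)\times\TT)$ has bounded
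symbols. It defines by convolution an element of $\cA_2$ with equality in
\eqref{eq:avgcost}.

We apply Proposition~\ref{prop:sine} with $f=\delta$ and $V=L^2(-r,r)$. Its
hypothesis holds because $\sum_\kappa1/\hat S_\kappa<\infty$. Also
$2\pi\langle\delta,\Pi\delta\rangle=J_{\lqr}$.

\emph{Step 2: the modes.}
Here $W=H_0^2(-r,r)$, and the eigenvalue problem is
\[
 \alpha^2\varphi''''+\gamma^2\varphi=\sigma^2\varphi,\qquad
 \varphi(\pm r)=\varphi'(\pm r)=0 .
\]
Odd eigenfunctions vanish at $0$ and do not contribute. Even ones are
combinations of $\cos(\mu\theta/r)$ and $\cosh(\mu\theta/r)$ with $\mu>0$, and
the boundary conditions give $\tan\mu+\tanh\mu=0$. Using this relation, the
squared norm of the bracket in \eqref{eq:modes} is
$r(\cos^{-2}\mu_i+\cosh^{-2}\mu_i)=2r$. This proves \eqref{eq:modes}. Since
$\frac12\le\cos^2\mu_i\le1<\cosh^2\mu_i$, we also have
\begin{equation}\label{eq:modefacts}
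 \varphi_i(0)\ne0,\quad \varphi_i''(r^-)\neq0,\quad
 \sup_{|\theta|<r}|\varphi_i^{(k)}|\le c_k\,i^k .
\end{equation}

\emph{Step 3: the value of $\Delta$.}
Define $b>0$ by $4\alpha^2b^4=\gamma^2+\omega^2$, and put
$N=1/(8\alpha^2b^3)$. Both $g_\omega$ and $g_\omega^V$ solve
\[
 \alpha^2(g''''+4b^4g)=\delta,
\]
the first on $\TT$ and the second on $(-r,r)$ with clamped ends. This is the
classical equation of a beam on an elastic foundation \cite{hetenyi}. Its
decaying solution on the line is
\[
 G(\theta)=Ne^{-b|\theta|}(\cos b\theta+\sin b|\theta|).
\]
Thus $g_\omega(\theta)=\sum_{\ell\in\mathbb Z}G(\theta+2\pi\ell)$. Summing
geometric series gives $g_\omega(0)=N(1+h_2(2\pi b))$. On $[-r,r]$,
\begin{equation}\label{eq:gV}
 g^V_\omega=G-p_1\cosh b\theta\cos b\theta-p_2\sinh b\theta\sin b\theta .
\end{equation}
With $y=br$, the clamping conditions read
\begin{align*}
 &p_1\cosh y\cos y+p_2\sinh y\sin y=Ne^{-y}(\cos y+\sin y),\\
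 &(p_1+p_2)\sinh y\cos y+(p_2-p_1)\cosh y\sin y\\
 &\hspace{12em}=-2Ne^{-y}\sin y .
\end{align*}
The determinant of this system in $(p_1,p_2)$ is
$\frac12(\sinh2y+\sin2y)$. Cramer's rule gives
\begin{equation}\label{eq:p}
 p_1=Nh_1(2br),\qquad |p_1|+|p_2|\le cNe^{-2br},
\end{equation}
where $c$ is independent of $\omega$ because $b\ge\beta$. Hence
\[
 \langle\delta,g_\omega-g_\omega^V\rangle=N\big(h_1(2rb)+h_2(2\pi b)\big),
\]
and $\Delta<\infty$. Substitute $b=\beta m$ in \eqref{eq:Delta}. Then
$\omega=\gamma\sqrt{m^4-1}$ and
\[
 4\omega^2N\,d\omega=4\gamma\beta\sqrt{m^4-1}\,dm .
\]
So $2\pi\Delta$ is the last term of \eqref{eq:value}.

\emph{Step 4: feasibility.}
Proposition~\ref{prop:sine} now shows that \eqref{eq:opt} is the unique
cheapest trajectory from $\delta$ whose state meets the constraints. The
control $u^\star$ is obtained from $\psi^\star$ by differentiation, so it meets
them too. The pair is in $L^2$, and its series decay exponentially for large
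$t$. Hence it is in $L^1$, and Step 1 completes the proof.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

For $y\ge1$ we have $h_2(y)=O(e^{-y})$ and
\[
 h_1(y)=2e^{-y}\big(2+\sqrt2\sin(y-\tfrac\pi4)\big)+O(e^{-2y}).
\]
For $m\ge1$,
\[
 \sqrt{m^4-1}=2\sqrt{m-1}+O\big((m-1)^{3/2}+(m-1)^2\big).
\]
Hence, for $\zeta\in\{1,1-j\}$ and $\rho\ge1$,
\[
 \int_1^\infty\!\!\sqrt{m^4-1}\,e^{-\zeta\rho m}dm
 =\frac{\sqrt\pi\,e^{-\zeta\rho}}{(\zeta\rho)^{3/2}}
 +O(\rho^{-5/2}e^{-\rho}).
\]
Insert this in \eqref{eq:value} and use
$(1-j)^{-3/2}=2^{-3/4}e^{3\pi j/8}$ to obtain the two main terms. The remainder
of $h_1$ contributes $O(\rho^{-3/2}e^{-2\rho})$ to the integral. Since
$2\pi\beta\ge\rho$, the term $h_2$ contributes
$O(\rho^{-3/2}e^{-2\pi\beta})$. This proves the first claim.

For the second, substitute $y=\rho m$. The $h_1$ term of \eqref{eq:value}
becomes
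\[
 \frac{\alpha}{r^3}\int_\rho^\infty\sqrt{y^4-\rho^4}\,h_1(y)\,dy ,
\]
and the other terms do not depend on $r$ when $\tau=\infty$. The function $h_1$
is positive, bounded and exponentially decaying. Dominated convergence gives
the limit. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Constants here may depend on $\alpha,\gamma,r,\tau$. The constrained
trajectories from $\delta$ form an affine set in which $(\psi^\star,u^\star)$
has least cost. So any such trajectory $(\psi,u)$ has excess cost
\begin{equation}\label{eq:pyth}
 \gamma^2\|\psi-\psi^\star\|_{L^2}^2+\|u-u^\star\|_{L^2}^2 .
\end{equation}

\emph{Lower bound.}
We first show that $u^\star$ jumps at $\theta=r$. For $0<t<\tau$,
\[
 u^\star(t,r^-)=-\alpha\sum\nolimits_i\varphi_i(0)\varphi_i''(r^-)q_i(t).
\]
By \eqref{eq:modefacts}, the series extends holomorphically to
$0<\re t<2\tau$. On each vertical line in this strip it is an absolutely
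convergent trigonometric series in $\operatorname{Im}t$, with distinct
frequencies and nonzero coefficients. Each coefficient is the mean value of the
series against an exponential, so the series is not identically zero. By the
identity theorem, it is not identically zero on $(0,\tau)$.

Fix a real $\chi\in C_c^\infty(0,\tau)$ such that
\[
 a:=\int\chi(t)\,u^\star(t,r^-)\,dt\ne0 .
\]
The function $U^\star=\int\chi(t)u^\star(t,\cdot)\,dt$ is even, smooth on
$[-r,r]$ and zero elsewhere. Two integrations by parts give
\begin{equation}\label{eq:jump}
 \int_\TT U^\star e^{-j\kappa\theta}d\theta
 =\frac{2a\sin\kappa r}{\kappa}+O(\kappa^{-2}).
\end{equation}

Now let $K\in\cK$ satisfy $\Phi_K\in\cS_{r,\tau}$ and $\nu(K)\le M$, where
$M\ge1$. Let $(\psi,u)$ be the average \eqref{eq:avg} of its kernel, and put
$U=\int\chi(t)u(t,\cdot)\,dt$. By \eqref{eq:Y}, the diagonal entries of
$n\mapsto u$ are $(s+\alpha\kappa^2)\hat\Phi^u_\kappa(s)$. Therefore
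$|\hat\Phi_\kappa^u(s)|\le M/(\alpha\kappa^2)$ for $\kappa\neq0$. Write
$\chi(t)=\int\chi_1(\omega)e^{-(1+j\omega)t}d\omega$ with $\chi_1$ integrable.
Then
\begin{equation}\label{eq:smooth}
 \Big|\int_\TT Ue^{-j\kappa\theta}d\theta\Big|
 =\Big|\int\chi_1(\omega)\hat\Phi^u_\kappa(1+j\omega)\,d\omega\Big|
 \le\frac{cM}{\kappa^2}.
\end{equation}
Since $0<r<\pi$,
\[
 \sin^2\kappa r+\sin^2(\kappa+1)r\ge1-|\cos r|>0 .
\]
Apply Parseval's identity, keeping only the frequencies $\kappa>L$. From
\eqref{eq:jump} and \eqref{eq:smooth} we obtain constants $c_1,c_2>0$ with
\[
 \|U-U^\star\|_{L^2(\TT)}\ge c_1L^{-1/2}-c_2ML^{-3/2}
\]
for all integers $L\ge1$. The choice $L=\lceil2c_2M/c_1\rceil$ gives
$\|U-U^\star\|^2\ge c/M$. Also
$\|U-U^\star\|\le\|\chi\|_{L^2}\|u-u^\star\|_{L^2}$. By \eqref{eq:avgcost} and
\eqref{eq:pyth}, $J(\Phi_K)-J_{r,\tau}\ge c/M$.

\smallskip
\emph{Regularity.}
Let $\Omega$ be $\TT$ or a closed arc. Call a function \emph{regular on}
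$\Omega$ if it has the following properties:
\begin{itemize}
\item it is continuous on $[0,\infty)\times\Omega$ and vanishes at $t=0$;
\item it is smooth on $[0,\tau]\times\Omega$ and on
$[\tau,\infty)\times\Omega$, or on $[0,\infty)\times\Omega$ if $\tau=\infty$;
\item it and each of its derivatives are $O(e^{-\gamma t})$.
\end{itemize}
We claim that $\psi^{\lqr}$ is regular on $\{|\theta|\ge r/2\}$, and that
$\psi^\star-\psi^{\lqr}$ is regular on $[-r,r]$.

Away from $t=0$, the required smoothness and decay follow from the eigenfunction
series and \eqref{eq:modefacts}, because $\hat S_\kappa$ and $\sigma_i$ are at
least $\gamma$ and grow quadratically. Near $t=0$ we use the inverse sine
transforms
\begin{align*}
 \psi^{\lqr}&=\frac2\pi\int_0^\infty\omega\sin(\omega t)\,g_\omega\,d\omega,\\
 \psi^V-\psi^{\lqr}&=\frac2\pi\int_0^\infty\omega\sin(\omega t)
 (g^V_\omega-g_\omega)\,d\omega .
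\end{align*}
On $\{|\theta|\ge r/2\}$, the $k$th derivative of $g_\omega$ is
$O(b^ke^{-br/2})$. The same bound holds for $g_\omega^V-g_\omega$ on $[-r,r]$,
by \eqref{eq:gV} and \eqref{eq:p}, since the singular term $G(\theta)$ cancels.
As $b\ge\sqrt{\omega/(2\alpha)}$, both integrals can be differentiated any
number of times on these sets, up to $t=0$, where they vanish. For finite
$\tau$, the difference $\psi^\star-\psi^V$ has the coefficients
\eqref{eq:corr}. It is therefore smooth on $[0,\tau]\times[-r,r]$ and zero at
$t=0$. This proves the claim.

\smallskip
\emph{Upper bound.}
Let $\eta$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on
$[2,\infty)$. For $0<\varepsilon<r/4$, put
\[
 \psi_\varepsilon=\eta\Big(\frac{r-|\theta|}{\varepsilon}\Big)\psi^\star,
 \qquad \Lambda=\{r-2\varepsilon\le|\theta|\le r\}.
\]
The function $\psi^\star$ is regular on the two arcs $r/2\le|\theta|\le r$, and
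$\psi^\star=\partial_\theta\psi^\star=0$ at $\theta=\pm r$. Taylor's theorem and
the product rule give
\begin{equation}\label{eq:layer}
 |\partial_t^l\partial_\theta^k\psi^\star|
 +|\partial_t^l\partial_\theta^k\psi_\varepsilon|
 \le c\,\varepsilon^{2-k}e^{-\gamma t}\quad\text{on }\Lambda,
\end{equation}
for $l\le2$, $k\le4$ and $t\ne\tau$.

By the claim, $x=\psi_\varepsilon-\psi^{\lqr}$ is regular on $\TT$. Outside
$\Lambda$, the bounds on its derivatives do not depend on $\varepsilon$. Put
$v=(\partial_t-A)x$ and $u_\varepsilon=u^{\lqr}+v$. Then
$(\psi_\varepsilon,u_\varepsilon)$ is a trajectory from $\delta$, lies in
$L^1$, and meets the support constraints. It defines a spatially invariant
$\Phi\in\cA\cap\cS_{r,\tau}$.

This trajectory differs from $(\psi^\star,u^\star)$ only on $\Lambda$. There the
difference is $O(e^{-\gamma t})$ by \eqref{eq:layer}. Hence \eqref{eq:pyth}
gives
\[
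 J(\Phi)-J_{r,\tau}\le c\,\varepsilon .
\]

It remains to bound the noise gain. By \eqref{eq:layer}, $v$ is bounded
uniformly in $\varepsilon$. For $t\neq\tau$,
\[
 |(\partial_t-A)v|\le c\,e^{-\gamma t}
 \big(1+\varepsilon^{-2}\mathbf 1_\Lambda\big),
\]
and the right side has integral $O(1/\varepsilon)$. Let $\hat v_\kappa(s)$ be
the Laplace--Fourier transform of $v$. Integrate by parts in $\theta$, and in
$t$ on each side of $\tau$. The boundary terms at $t=0$ and $t=\tau$ are
$O(1)$, so
\[
 |(s+\alpha\kappa^2)\hat v_\kappa(s)|\le c/\varepsilon,
 \qquad\re s>0,\ \kappa\in\mathbb Z .
\]
Now $\hat\Phi^u_\kappa=\hat v_\kappa-\hat\Pi_\kappa/(s+\hat S_\kappa)$, where
$\hat\Pi_\kappa\le\gamma$ and $|s+\alpha\kappa^2|\le|s+\hat S_\kappa|$.
Therefore
\[
 |(s+\alpha\kappa^2)\hat\Phi^u_\kappa(s)|\le c_3/\varepsilon
\]
for some constant $c_3$. Also
$(s+\alpha\kappa^2)\hat\Phi^\psi_\kappa=1+\hat\Phi^u_\kappa$ is bounded. Thus
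\eqref{eq:bound} holds. By Theorem~\ref{thm:main}(b) and \eqref{eq:Y},
$\Phi=\Phi_K$ for some $K\in\cK$ with $\nu(K)\le c_3/\varepsilon$. For large
$M$, the choice $\varepsilon=c_3/M$ gives the upper bound.

Every $K\in\cK$ has finite noise gain, so the last assertion of the theorem
follows from the two bounds. \hfill$\blacksquare$

\end{appendix}
\end{document}
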